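# The cost of bias reduction for proper estimators in the two-trait group testing model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two traits are screened in pools, an unbiased estimator of their joint distribution must sometimes leave the parameter space. We ask how nearly unbiased a proper estimator, one that never leaves it, can be. Tests are error free, the pool size $k\ge2$ is fixed, the probability of carrying both traits may be zero, and the other three cell probabilities are bounded away from zero. The smallest worst-case bias has order $n^{-1/2}$ with $n$ tests, and order $n^{-1}$ for sequential plans using at most $n$ tests on average. For bias bounds strictly between these orders, we find to first order the least expected number of tests needed for a given mean square error (MSE). A single randomized plan attains this number simultaneously at all parameter values near the boundary. In particular, for $1/2<\alpha<1$, the least worst-case MSE compatible with bias $n^{-\alpha}$ is asymptotic to $(2\alpha-1)\sigma_K^2\log n/n$, where $\sigma_K^2$ is an explicit variance.

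## 1 Introduction

Testing specimens in pools can greatly reduce the cost of estimating a small prevalence, but it makes the usual estimators biased. For one trait, a shrinkage correction removes the leading term of the bias (Burrows, 1987), and inverse sampling removes the bias entirely (see Haber et al., 2018). With a multiplex assay for two traits the situation is different, since the natural estimate of the joint prevalence $p_{11}$ is often negative.

Haber and Malinovsky (2019) treat this problem with three estimators: the constrained maximum likelihood estimator (MLE), a restricted method of moments (RMM) estimator, and a Burrows type estimator. The last has bias $O(n^{-2})$ at each interior point. Near the boundary, however, their tables show no such gain. For $(p_{10},p_{01},p_{11})=(0.095,0.045,0.005)$ and 25 pools of size 10, its relative bias for $p_{11}$ is 114%, against 103% for the MLE. It is natural to ask how much better any estimator, under any sampling plan, could do.

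The closest result is qualitative: no multinomial sampling plan admits a proper unbiased estimator (Haber and Malinovsky, 2020, Theorem 3). Related impossibility results are due to Hoeffding (1984) and Jacob and Thiery (2015). For fixed samples, bias reduction at a singular point is known to inflate the variance (see, for example, Liu and Brown, 1993; Hirano and Porter, 2012). For sequential samples and outputs in $\{0,1\}$, Huber (2016) found the order of the number of coin tosses needed near a boundary. To our knowledge, the joint trade-off between bias, MSE and expected sample size has not been determined.

Our goal here is to find this trade-off with exact constants, for a fixed pool size and with $p_{00},p_{10},p_{01}$ bounded away from zero. Section 3 locates the range of attainable biases, using mostly known tools. Section 4 contains the main results, which cover all orders of bias strictly between $n^{-1}$ and $n^{-1/2}$. They are a pointwise lower bound on the expected number of tests and a plan that attains it. The bound has two terms. One is the cost of confirming that $p_{11}$ is not zero. The other, with constant $(2\pi e)^{-1/2}$, is the cost of allowing for every larger value that $p_{11}$ might have had.

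## 2 Statistical model

Let $\mathbf p=(p_{00},p_{10},p_{01},p_{11})$, a point of the closed simplex $\mathcal S$, be the joint distribution of the traits. Write $t=p_{11}$, $\lambda_{10}=p_{00}+p_{10}$ and $\lambda_{01}=p_{00}+p_{01}$. Pools of a fixed size $k\ge2$ are tested without error. The outcomes are independent indicator vectors $X_1,X_2,\dots$ with mean $\theta\in\mathcal S$, where
$$\theta_{00}=p_{00}^k,\qquad \theta_{00}+\theta_{10}=\lambda_{10}^k,\qquad \theta_{00}+\theta_{01}=\lambda_{01}^k .$$
Let $\mathbf p=h(\theta)$ be the inverse map. Its last coordinate is
$$f(\theta)=1-(\theta_{00}+\theta_{10})^{1/k}-(\theta_{00}+\theta_{01})^{1/k}+\theta_{00}^{1/k}.$$
Put $\sigma^2=\sigma^2(\theta)=\operatorname{Var}(\nabla f(\theta)\cdot X_1)$. This is $\Sigma_{33}/k^2$ in the notation of Haber and Malinovsky (2019).

The parameter set $K$ is the intersection of $\mathcal S$ with an open convex set. We assume that $K$ contains a point with $t=0$, and that $p_{00},p_{10},p_{01}$ are bounded away from zero on $K$. An example is $K=\{\mathbf p\in\mathcal S:p_{00},p_{10},p_{01}>0.001\}$. Since $k\ge2$, all coordinates of $\theta$ are positive on the closure of $K$, and $\sigma$ is continuous and positive there. Define
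$$\sigma_K=\sup\{\sigma:\mathbf p\in K,\ t=0\}.$$

A *procedure* consists of a stopping time $N$, almost surely finite for each $\mathbf p\in K$, and an estimator $\hat{\mathbf p}$ based on the first $N$ tests. Both may be randomized. The procedure is *proper* if $\hat{\mathbf p}\in\mathcal S$ always. With $\omega$ ranging over the four cells, set
$$\mathrm{Bias}=\sup_{\mathbf p\in K}\max_\omega|\mathrm E\hat p_\omega-p_\omega|,\qquad 
\mathrm{MSE}=\sup_{\mathbf p\in K}\max_\omega \mathrm E(\hat p_\omega-p_\omega)^2 .$$

## 3 Smallest attainable bias

We begin with no restriction on the MSE. All proofs are in the Appendix.

**Theorem 1.**

(a) *Every sequence of proper procedures with $N=n$ satisfies $\liminf\sqrt n\,\mathrm{Bias}\ge0.13\,\sigma_K$. For the RMM estimator, $\sqrt n\,\mathrm{Bias}\to\sigma_K/\sqrt{2\pi}$.*

(b) *Among proper procedures with $\sup_K\mathrm EN\le n$, the infimum of $\mathrm{Bias}$ lies between $c/n$ and $C/n$ for all large $n$, where $c,C>0$ depend only on $K$ and $k$.*

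Thus, with a fixed number of tests, no proper estimator improves asymptotically on the worst-case bias of the RMM estimator by more than a factor of 3.1. Sequential sampling changes the order. However, the procedure behind (b), built from the algorithm of Huber (2016), always reports a vertex of the simplex, so its MSE does not tend to zero.

## 4 Number of tests for a given bias and MSE

We now require $\mathrm{Bias}\le b$ and $\mathrm{MSE}\le v$. Put $\ell=\log(v/b^2)$, and let $b,v\to0$ along a sequence for which
$$b^2=o(v),\qquad 1/b=o(\ell/v).\tag{1}$$
The first condition makes the bias negligible relative to $\sqrt v$. The second makes the cost $1/b$ from Theorem 1(b) negligible relative to the cost found below. Define
$$n^*(\mathbf p)=\frac{\sigma^2}{v+t^2}\log\Big(1+\frac{t^2}{b^2}\Big)+\frac{\sigma^2}{\sqrt{2\pi e}\;v}\log\Big(1+\frac{v}{t^2+b^2}\Big).\tag{2}$$
This has exact order $\ell/v$ when $t=O(\sqrt v)$, and is $o(\ell/v)$ when $t^2/v\to\infty$.

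### 4.1 Lower bound

**Theorem 2.** *Under (1), every sequence of proper procedures with $\mathrm{Bias}\le b$ and $\mathrm{MSE}\le v$ satisfies*
$$\mathrm E_{\mathbf p}N\ge n^*(\mathbf p)-o(\ell/v),$$
*uniformly on compact subsets of $K$.*

The first term of (2) comes from a comparison with one boundary point, in the manner of Brown and Low (1996). The second uses a continuum of alternatives at once, through the following inequality.

**Lemma 1.** *Let $B$ be a standard Brownian motion and $\eta>0$. For all sufficiently large $M$, every stopping time $\tau$ satisfies*
$$M\int_0^\infty P\Big(\sup_{s\le\tau}e^{uB_s-u^2s/2}>M\Big)\frac{du}{u^3}\le\Big(\sqrt{\pi e/2}+\eta\Big)\mathrm E\tau .$$

The constant is determined by the curve $B_s=\sqrt s$. Its critical role for expected exit times goes back to Breiman (1967) and Shepp (1967).

### 4.2 A plan attaining the bound

The plan aims to detect a small $t$ with probability only $t^2/(v+t^2)$. It then reports about $t+v/t$, and otherwise reports zero. It uses three familiar devices: conditioning a first-stage estimator on the counts (Blackwell, 1947), reweighting after random termination (Rhee and Glynn, 2015), and reverse-time martingale comparisons (Nacu and Peres, 2005; Łatuszyński et al., 2011).

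Fix a small $\varepsilon\in(0,1/4)$, and then a sufficiently small $\delta\in(0,\varepsilon)$. Let $A\to\infty$ so slowly that $A\le\log\ell$ and $A^2/b=o(\ell/v)$. Define sample sizes and thresholds by
$$m_j=\lceil(1+\delta)^j\varepsilon\ell/v\rceil,\qquad a_j^2=A+(1+\varepsilon)\log\frac1{m_jb^2},\qquad u_j=\frac{a_j}{\sqrt{m_j}},$$
for $0\le j\le J$, where $J$ is the first index with $u_J\le\varepsilon b$.

Let $D_j$ be the set of points of $\mathcal S$ within sup-norm distance $\gamma(2-j/J)$ of $\theta(K)$. Choose constants $\gamma,\gamma'>0$ so that on $D_0$ all coordinates of $\theta$ are positive, $f\ge-\gamma'$, and the other coordinates of $h$ are at least $2\gamma'$. Outside $D_0$, redefine $f$ and $\sigma$ so that they are smooth on $\mathcal S$, with $|f|\le1$ and $\sigma>0$.

**Definition 1.** Let $\hat\theta_j$ be the mean of the first $m_j$ outcomes. Put $x_j=f(\hat\theta_j)$, $\sigma_j=\sigma(\hat\theta_j)$, $w_j=x_j/\sigma_j$ and $I_j=\mathbf 1\{w_j\ge u_j\}$. With $\kappa_j=1+\sqrt\ell/(vm_j)$, define
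$$y_j=\kappa_j(x_j^+)^2-\frac{(1-\varepsilon)\sigma_j^2}{m_j},\qquad 
\pi_j=\Big(\frac{y_j^+}{v+y_j^+}+Au_j\Big)(1-I_j)\mathbf 1\{\hat\theta_j\in D_j\},$$
except that $\pi_J=0$. Finally, let $\rho_0=1$ and
$$\rho_j=\mathrm E(\pi_{j-1}\mid\hat\theta_j),\qquad r_j=\mathrm E\Big(x_0\prod_{i\le j}(1-I_i)\Bigm|\hat\theta_j\Big).$$

By sufficiency, $\rho_j$ and $r_j$ do not depend on $\mathbf p$.

**Algorithm 1.**

1. Start at stage $j=0$. At stage $j$, bring the number of tests to $m_j$. Continue to stage $j+1$ with probability $\pi_j/\rho_j$, and otherwise stop.
2. If $I_0=1$, set $T=x_0$. If sampling stops at stage $j\ge1$ with $I_j=1$ and $w_{j-1}\ge u_{j-1}/2$, set $T=r_{j-1}/\pi_{j-1}$. Otherwise set $T=0$.
3. If $\hat\theta_0\in D_0$, report $\hat{\mathbf p}=h(\hat\theta_0)+(T-x_0)(1,-1,-1,1)$. Otherwise report $(1-T,0,0,T)$.

**Theorem 3.** *Under (1), there are proper procedures, each with bounded $N$, which eventually have $\mathrm{Bias}\le b$ and $\mathrm{MSE}\le v$, and which satisfy*
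$$\mathrm E_{\mathbf p}N\le n^*(\mathbf p)+o(\ell/v)$$
*uniformly on $K$. They are given by Algorithm 1, with $(1-\varepsilon)v$ in place of $v$ and with $\varepsilon\to0$ sufficiently slowly.*

### 4.3 Theoretical comparisons

By Theorems 2 and 3, one plan is first-order optimal at all points with $t=O(\sqrt v)$, locally uniformly in $K$. It uses about $0.242\,\sigma^2\ell/v$ tests on the boundary, and about $\sigma^2\ell/v$ tests at $t=\sqrt{v/\ell}$. Taking the worst case gives the following result.

**Theorem 4.** *Suppose that $nb_n\to\infty$ and $\sqrt n\,b_n\to0$. Among proper procedures with $\sup_K\mathrm EN\le n$ and $\mathrm{Bias}\le b_n$,*
$$\inf\mathrm{MSE}\sim\frac{\sigma_K^2}{n}\log\frac1{nb_n^2}.$$

In particular, a proper procedure with this budget and $\mathrm{MSE}=O(1/n)$ cannot have $\mathrm{Bias}=o(n^{-1/2})$. Otherwise Theorem 4 would be contradicted with $b_n=\max(\mathrm{Bias},n^{-3/4})$. The order of the bias of the RMM estimator can therefore be improved only by worsening the order of its MSE.

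## 5 Discussion

In this paper, we have determined how far bias reduction can go for proper estimators near the boundary $p_{11}=0$. The pointwise $O(n^{-2})$ bias of the Burrows type estimator has no uniform counterpart among proper procedures, sequential or not. Every order strictly between $n^{-1}$ and $n^{-1/2}$ is available sequentially, at the price given in Theorem 4.

The results are asymptotic. Algorithm 1 is designed to show that the lower bound is exact, and we make no claim about its performance in small samples. We have not found the best constants in Theorem 1, or the least MSE when the bias has exact order $1/n$. The assumption on the pool size also matters, since sample proportions from individual tests are proper and unbiased. Designs that mix pool sizes, and tests subject to misclassification, remain to be studied.

## Appendix: Proofs

Throughout, $T=\hat p_{11}$ and $\phi$ is the standard normal density. The lower bounds use the following family. Given $\mathbf p\in K$, put
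$$Z_i=\nabla f(\theta)\cdot(X_i-\theta)/\sigma,\qquad W_n=\sum_{i\le n}Z_i,\qquad \Lambda(u)=\log\mathrm Ee^{uZ_1}=\frac{u^2}2+O(|u|^3).$$
The $Z_i$ are uniformly bounded, with mean zero and variance one. Let $P_u$ have likelihood ratio $L_u(n)=\exp\{uW_n-n\Lambda(u)\}$ with respect to $P_0=P_{\mathbf p}$. Under $P_u$ the joint prevalence is
$$t(u)=t+\sigma u+O(u^2).$$
If $|u|$ is small and $t(u)\ge0$, then $P_u$ corresponds to a point of $K$. These statements are uniform for $\mathbf p$ in a compact subset of $K$.

### A.1 Proof of Theorem 1

(a) Take $\mathbf p$ with $t=0$, and $u=n^{-1/2}$. Since $T\ge0$, the Cauchy–Schwarz inequality gives
$$(\mathrm E_uT)^2\le \mathrm E_0T\;\mathrm E_{2u}T\;e^{n\{\Lambda(2u)-2\Lambda(u)\}}.$$
If $\sqrt n\,\mathrm{Bias}/\sigma\to\beta<1$ along a subsequence, then $(1-\beta)^2\le e\beta(2+\beta)$. This forces $\beta>0.13$. Now take the supremum over $\mathbf p$.

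The RMM estimator uses $f(\bar X)^+$ for $p_{11}$ and plug-in estimates for the two margins. Each coordinate therefore has absolute bias $\mathrm Ef(\bar X)^-+O(1/n)$. By the delta method and uniform integrability,
$$\sqrt n\,\mathrm Ef(\bar X)^-=\mathrm E(\sigma Z+\sqrt n\,t)^-+o(1)$$
uniformly on $K$, with $Z$ standard normal. By convexity, limit points of $K$ with $t=0$ are limits of points of $K$ with $t=0$. Hence the supremum tends to $\sigma_K\phi(0)$.

(b) Suppose $\mathrm{Bias}\le b$ with $b$ small. Take $t=0$ and choose $u$ with $t(u)=3b$. By Wald's identity, the Kullback–Leibler divergence of $P_u$ from $P_0$ on the stopped data is $O(nb^2)$. A coin tossed with success probability $T$ succeeds with probability at least $2b$ under $P_u$, and at most $b$ under $P_0$. The divergence is thus at least $(2\log2-1)b$, so $b\ge c/n$.

For the upper bound, write $1-q^{1/k}=\sum_{i\ge1}c_i(1-q)^i$, where $c_i\ge0$ and $\sum c_i=1$. Draw $i$ with probability $c_i$, and toss a $q$-coin until it succeeds or has been tossed $i$ times. A success occurs with probability $q^{1/k}$, at expected cost at most $1/q$ (see Mendo, 2019). This yields coins for $p_{00},\lambda_{10},\lambda_{01}$ at bounded expected cost. Mixing them yields a coin for each $(2-p_\omega)/3$, because
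$$2-p_{00}=1+(1-p_{00})+0,\quad 2-p_{10}=1+(1-\lambda_{10})+p_{00},\quad 2-p_{11}=\lambda_{10}+\lambda_{01}+(1-p_{00}),$$
and symmetrically for $p_{01}$.

Theorem 1 of Huber (2016) states that, for known $a>1$ and $\eta>0$ with $aq\le1-\eta$, an $aq$-coin can be produced from at most $9.5a/\eta$ tosses of a $q$-coin on average. Taking $a=3(1-\eta)/2$ and complementing gives coins with probabilities $\eta+(1-\eta)p_\omega/2$.

Following Dughmi et al. (2021), repeatedly choose a uniform cell and toss its coin. At the first success, report the corresponding vertex of $\mathcal S$. This takes at most 8 rounds on average, and
$$\mathrm E\hat p_\omega=\frac{2\eta+(1-\eta)p_\omega}{1+7\eta}.$$
The bias is at most $6\eta$ and $\mathrm EN=O(1/\eta)$. ∎

### A.2 Proof of Lemma 1

Let $Y(z)=0$ for $z\le1$, and for $z>1$ let
$$Y(z)=2(z^2-1)\int_1^z\frac{\phi(1)-w\phi(w)}{(w^2-1)^2\phi(w)}\,dw .$$
The integrand is nonnegative and tends to $1/4$ as $w\downarrow1$. Thus $Y\ge0$, and $Y$ is $C^1$ with a locally bounded, piecewise continuous second derivative. Differentiation gives $Y''-zY'+2Y=2\cdot\mathbf 1\{z>1\}$ for $z\ne1$. Also $Y(z)\sim2\phi(1)/\{z^3\phi(z)\}$ as $z\to\infty$.

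The function $U(x,s)=sY(x/\sqrt s)$ therefore satisfies $U_s+U_{xx}/2=\mathbf 1\{x>\sqrt s\}$ off the curve $x=\sqrt s$. For $s_0>0$, Itô's formula, localization and Fatou's lemma give $\mathrm EU(B_\tau,\tau+s_0)\le\mathrm E\tau$. Letting $s_0\downarrow0$, with $U(0,0)=0$, we obtain
$$\mathrm EU(B_\tau,\tau)\le\mathrm E\tau.\tag{3}$$

By scaling,
$$\int_0^\infty\big(e^{ux-u^2s/2}-\sqrt M\big)^+\frac{du}{u^3}=sG(x/\sqrt s)$$
for a function $G$ that vanishes when $z\le\sqrt{\log M}$. For $M\ge e^2$ and $z>0$,
$$G(z)\le\frac1{\phi(z)}\int_{1/z}^\infty\phi(w-z)\frac{dw}{w^3}\sim\frac1{z^3\phi(z)}\qquad(z\to\infty).$$
Hence $G\le(1+o(1))Y/\{2\phi(1)\}$ everywhere, as $M\to\infty$.

For bounded $\tau$, Doob's inequality gives
$$(M-\sqrt M)\,P\Big(\sup_{s\le\tau}e^{uB_s-u^2s/2}>M\Big)\le\mathrm E\big(e^{uB_\tau-u^2\tau/2}-\sqrt M\big)^+.$$
Integrate against $u^{-3}du$, apply (3), and note that $1/\{2\phi(1)\}=\sqrt{\pi e/2}$. General $\tau$ follows by monotone convergence. ∎

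### A.3 Proof of Theorem 2

Let $\mathbf p$ vary with $(b,v)$ in a compact subset of $K$. We may pass to subsequences, and so assume that $t=O(\sqrt v)$, since otherwise $n^*=o(\ell/v)$. We may also assume $\mathrm E_0N<\infty$. Put $\beta=t+b$ and $n_0=\lceil\beta^{-2}\rceil$. We bound the two parts of $N=(N-n_0)^++(N\wedge n_0)$ separately.

*Tests after time $n_0$.* Let $\ell_1=\log(t/b)$. We may assume $\ell_1\ge c\ell$, since otherwise the first term of (2) is $o(\ell/v)$ along a subsequence. Choose $u\sim-t/\sigma$ with $t(u)=0$, and put $S_n=-\log L_u(n)$. Under $P_0$ its increments are $O(t)$, with mean $\Lambda(u)\sim t^2/(2\sigma^2)$.

Fix $\eta\in(0,1/2)$. Since $T\ge0$ and $\mathrm E_uT\le b$,
$$\mathrm E_0[T;\,S_N\le(1-\eta)\ell_1]\le be^{(1-\eta)\ell_1}=o(t).$$
Also $\mathrm E_0T\ge t-b$ and $\mathrm E_0T^2\le v+t^2+2tb$. The Cauchy–Schwarz inequality now yields
$$P_0\{S_N>(1-\eta)\ell_1\}\ge(1-o(1))\frac{t^2}{v+t^2}.\tag{4}$$

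As $n_0t^2=O(1)$, Hoeffding's maximal inequality gives $P_0(\max_{n\le n_0}S_n>\eta\ell_1)\le e^{-c\ell^2}$. This is negligible relative to the right side of (4), which is at least $ce^{-\ell}$. So $S'=S_N-S_{N\wedge n_0}$ exceeds $(1-2\eta)\ell_1$ with probability at least $(1-o(1))t^2/(v+t^2)$.

We have $\mathrm E_0e^{-S'}\le1$, and $x-1+e^{-x}\ge0$ for all $x$. By Wald's identity,
$$\Lambda(u)\,\mathrm E_0(N-n_0)^+=\mathrm E_0S'\ge\mathrm E_0(S'-1+e^{-S'})\ge(1-2\eta-o(1))\frac{\ell_1t^2}{v+t^2}.$$
As $\eta$ is arbitrary, $\mathrm E_0(N-n_0)^+$ is at least the first term of (2), less $o(\ell/v)$.

*Tests up to time $n_0$.* Consider $u\in\mathcal U=[\ell\beta,\sqrt v/\ell]$. If this interval is empty, the second term of (2) is $O(\log\ell/v)$ and there is nothing to prove. Otherwise fix a large $M$. Uniformly on $\mathcal U$,
$$\mathrm E_uT\sim\sigma u,\qquad \mathrm E_uT^2\le(1+o(1))v,\qquad \mathrm E_u[T;L_u(N)\le M]\le M\beta=o(u).$$
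Hence $P_u\{L_u(N)>M\}\ge(1-o(1))\sigma^2u^2/v$.

Let $H_u$ be the first $n$ with $L_u(n)>M$. By Hoeffding's inequality, $P_u(H_u>n_0)\le e^{-c\ell^2}=o(u^2/v)$. Since $L_u(H_u)\le(1+o(1))M$, a change of measure gives
$$M\,P_0(H_u\le N\wedge n_0)\ge(1-o(1))\sigma^2u^2/v.\tag{5}$$

Under $P_0$, use the Skorokhod embedding to write $W_n=B_{\tau_n}$. The increments of $\tau_n$ are i.i.d. with mean one. They have a uniformly bounded exponential moment, because $Z_1$ is bounded. Place in the initial $\sigma$-field the independent randomization needed for the embedding, for drawing $X_i$ given $Z_i$, and for the procedure. Then $\tau=\tau_{N\wedge n_0}$ is a Brownian stopping time, and $\mathrm E\tau=\mathrm E_0(N\wedge n_0)$.

Fix $\kappa\in(1/2,1)$. We have $H_u\ge c/u$. Outside an event of probability $O(e^{-c'/u})$, $\tau_n\le n/\sqrt\kappa$ for all $n\ge c/u$. For small $u$ this implies $\kappa u^2\tau_n/2\le n\Lambda(u)$, so that at $n=H_u$,
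$$\kappa uB_{\tau_n}-(\kappa u)^2\tau_n/2>\kappa\log M .$$
Integrate (5) against $u^{-3}du$ over $\mathcal U$, and apply Lemma 1 at level $M^\kappa$. We get
$$(1-o(1))\frac{\sigma^2}{v}\log\frac{\sqrt v}{\ell^2\beta}\le M^{1-\kappa}\Big(\sqrt{\pi e/2}+\eta\Big)\mathrm E_0(N\wedge n_0)+o(1).$$
The logarithm equals $\frac12\log\{1+v/(t^2+b^2)\}+O(\log\ell)$. Choose $\eta$ small, then $M$ large, then $\kappa$ close to one. It follows that $\mathrm E_0(N\wedge n_0)$ is at least the second term of (2), less $o(\ell/v)$. ∎

### A.4 Lemmas for Theorem 3

Here $\varepsilon$ and $\delta$ are fixed, and all estimates are uniform in $j$ and $\mathbf p\in K$. Constants $C$ depend only on $K$ and $k$. Constants $c>0$, and those in $O(\cdot)$, may also depend on $\varepsilon$ and $\delta$.

Condition (1) gives $\ell=O(\log(1/v))$ and $1/m_0=o(b)$. We have $a_j^2\ge A/2$ while $m_jb^2\le2A/\varepsilon^2$, and $u_j\le\varepsilon b$ as soon as $m_jb^2\ge A/\varepsilon^2$. Hence $A/2\le a_J^2\le A$, and eventually
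$$J=O(\ell),\qquad u_0=O(\sqrt v),\qquad u_J\ge\varepsilon b/2,\qquad 1+\delta/3\le u_{j-1}/u_j\le1+\delta,$$
$$A/2+\delta(J-j)/2\le a_j^2\le\min\{2\ell,\ A+2\delta(J-j)\}.$$
From these bounds and the definition of $a_j$, for every $c>0$,
$$\sum_ja_j^2e^{-ca_j^2}=o(1),\qquad \sum_jm_ju_j=O(A/b),\qquad m_j^{-1/2}\le b\,e^{a_j^2/(2+2\varepsilon)}.\tag{6}$$

**Lemma 2.** *Let $\hat\theta$ be the mean of $m\ge m_0$ draws without replacement from $m'>m$ outcomes with mean $\theta$, where $m'=\infty$ means independent draws. Put $d=1/m-1/m'$ and $w=f/\sigma$.*

(a) *$P(\|\hat\theta-\theta\|_\infty\ge y\sqrt d)\le8e^{-y^2}$ for $y\ge0$.*

(b) *For $\theta\in D_0$, $f(\hat\theta)-f(\theta)$ has mean $O(d)$ and second moment $(1+o(1))\sigma^2(\theta)d$.*

(c) *Let $\theta\in D_0$ and $0\le u,y\le\ell/\sqrt m$. Eventually, if $w(\theta)\le u-y$ then $P\{w(\hat\theta)\ge u\}\le2e^{-my^2/2}$. If $w(\theta)\ge u+y$, the same bound holds for $P\{w(\hat\theta)\le u\}$.*

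*Proof.* Expectations of convex functions of a sample sum are no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). The inequalities of Hoeffding and Bernstein therefore apply.

For (a), apply Hoeffding's inequality to the drawn outcomes if $m\le m'/2$, and to the undrawn ones otherwise. Part (b) follows from (a), Taylor's formula and the hypergeometric covariance matrix.

For (c), the event $\|\hat\theta-\theta\|_\infty>m^{-1/3}$ has probability $o(e^{-\ell^2})$. Outside it,
$$f(\hat\theta)-u\sigma(\hat\theta)=f(\theta)-u\sigma(\theta)+\nabla f(\theta)\cdot(\hat\theta-\theta)+O(m^{-2/3}).$$
The linear term must then deviate by at least $\sigma(\theta)y-O(m^{-2/3})$ in the stated direction. By Bernstein's inequality this has probability at most $\exp\{-my^2/2+o(1)\}$, since $m^{1/3}y\to0$ and $my^3\to0$. ∎

The lemma applies to $\hat\theta_i$ both unconditionally and given $\hat\theta_j$ with $j>i$. By (a), the probability that $\hat\theta_i\notin D_i$, unconditionally or given $\hat\theta_j\in D_j$, is at most $8e^{-\gamma^2m_0/J^2}$. This is smaller than every power of $v$. We call such terms *negligible*.

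**Lemma 3.** *On the event $\{\hat\theta_j\in D_j,\ I_j=0\}$, eventually:*

(a) *$P(I_i=1\mid\hat\theta_j)\le2e^{-ca_i^2}$ for $i<j$;*

(b) *$r_j=x_j+o(|x_j|+b)$;*

(c) *$\pi_j\le\rho_j$.*

*Proof.* All probabilities and expectations in this proof are conditional on $\hat\theta_j$.

(a) By Lemma 2(c),
$$q_i:=P(I_i=1)\le2\exp\{-a_i^2(1-w_j^+/u_i)^2/2\}.\tag{7}$$
The claim follows because $w_j^+<u_j\le u_i/(1+\delta/3)$.

(b) Let $\eta=\varepsilon/10$. We first show that
$$m_i^{-1/2}q_i^{1-\eta}=O(e^{-ca_i^2})(|x_j|+b).\tag{8}$$
If $w_j\ge\eta u_i$, then $m_i^{-1/2}\le u_i=O(x_j)$, and (a) applies. Otherwise (7) gives $q_i^{1-\eta}\le2e^{-(1-3\eta)a_i^2/2}$. Then (8) follows from the last bound in (6), since $1-3\eta>1/(1+\varepsilon)$.

Set $r_{-1}=x_{-1}=x_0$. The Markov property of the sequence $(\hat\theta_i)$ gives
$$r_j=\mathrm Ex_0-\sum_{0\le i<j}\mathrm E(r_{i-1}I_i).$$
By Lemma 2(b), $\mathrm Ex_0=x_j+o(b)$. Suppose inductively that $|r_i|\le2|x_i|+b$ on $D_i$ for all $i<j$; note that $r_i=0$ when $I_i=1$, and $|r_i|\le1$ always. Hölder's inequality and Lemma 2(a) then bound the $i$th summand in absolute value by
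$$(2|x_j|+b)q_i+O(m_i^{-1/2})q_i^{1-\eta},$$
plus a negligible term. By (6) and (8), the sum is $o(|x_j|+b)$, at a rate that does not depend on $j$. This proves (b) and continues the induction.

(c) We have $y_j^+=O(v)$ and $Au_0=o(1)$, so $\pi_0\le1$. Let $1\le j<J$, and let $F=\{I_{j-1}=1\}\cup\{\hat\theta_{j-1}\notin D_{j-1}\}$. By (a), $P(F)=O(e^{-ca_j^2})$, so $Au_{j-1}P(F^c)\ge Au_j$.

Define $\Psi(y)=y/(v+y^+)$. It remains to show, when $y_j>0$, that
$$\mathrm E[\Psi(y_{j-1}^+);F^c]\ge\Psi(y_j).\tag{9}$$
In this case $x_j>0$ and $\sigma_j^2/(2m_j)\le x_j^2\le\sigma_j^2u_j^2=O(v)$. Put $d=1/m_{j-1}-1/m_j\sim\delta/m_j$ and $\xi=x_{j-1}-x_j$. Then
$$\mathrm E(x_{j-1}^-)^2\le\mathrm E\xi^4/x_j^2\le C\delta d .$$
With Lemma 2(b), this gives $\mathrm E(x_{j-1}^+)^2\ge x_j^2+(1-C\delta-o(1))\sigma_j^2d$. Also $\mathrm E\sigma_{j-1}^2/m_{j-1}-\sigma_j^2/m_j=(1+o(1))\sigma_j^2d$. For $\delta$ small relative to $\varepsilon$, we conclude that
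$$\mathrm Ey_{j-1}-y_j\ge\mu:=\sqrt\ell\,dx_j^2/v+\varepsilon\sigma_j^2d/2 .$$
By Lemma 2(a) and $d=O(v/\ell)$,
$$\mathrm E(y_{j-1}-y_j)^2=O(\ell d^2x_j^4/v^2+x_j^2d+d^2)=o(v\mu).$$

The derivative $\Psi'$ is Lipschitz with constant $2/v^2$, and $\Psi'(y_j)\ge c/v$. Therefore
$$\mathrm E\Psi(y_{j-1}^+)\ge\mathrm E\Psi(y_{j-1})\ge\Psi(y_j)+cd/v .$$
On the other hand, by the Cauchy–Schwarz inequality,
$$\mathrm E[\Psi(y_{j-1}^+);F]\le\frac2v\mathrm E[x_{j-1}^2;F]=O\Big(\frac{a_j^2}{vm_j}\Big)P(F)^{1/2}=o(d/v).$$
This proves (9). ∎

### A.5 Proof of Theorem 3

*The procedure is well defined and proper.* Outside the event in Lemma 3 we have $\pi_j=0$, so $\pi_j\le\rho_j$ always. By induction on $j$,
$$P(N>m_j\mid\hat\theta_j)=\pi_j.\tag{10}$$

For $j<J$, let $G_j=\{\hat\theta_j\in D_j,\ u_j/2\le w_j<u_j\}$. On $G_j$ we have $x_j\ge cb$, so $r_j\sim x_j$ by Lemma 3(b). Also $y_j\sim x_j^2$, because $a_j\to\infty$. Thus, on $G_j$,
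$$0<r_j/\pi_j=O(1/A),\qquad r_j^2/\pi_j\le(1+o(1))(v+x_j^2).\tag{11}$$
In particular $0\le T\le1$. Suppose $\hat\theta_0\in D_0$. If $I_0=1$ then $T=x_0$, and otherwise $|T-x_0|\le\gamma'+o(1)$. In all cases $\hat{\mathbf p}\in\mathcal S$.

*Bias.* By (10) and the definition of $r_j$,
$$\mathrm ET=\mathrm Ex_0I_0+\sum_{j=1}^J\mathrm E[r_{j-1}I_j;G_{j-1}],\qquad 
\mathrm Ex_0=\mathrm Ex_0I_0+\sum_{j=1}^J\mathrm Er_{j-1}I_j+\mathrm Er_J .$$
Since $t\ge0$, we have $\|x_j^-\|_2=O(m_j^{-1/2})=o(u_j)$. Lemma 3(b) then gives $\|r_j\|_2\le Cu_j$, so $|\mathrm Er_J|\le C\varepsilon b$.

Apart from negligible terms, the two sums differ only on the events $\{w_{j-1}<u_{j-1}/2,\ w_j\ge u_j\}$. Such an event requires $\|\hat\theta_j-\hat\theta_{j-1}\|_\infty\ge u_j/C$. By Lemma 2(a), its probability is at most $8e^{-a_j^2/(C\delta)}\le8e^{-2a_j^2}$ for small $\delta$. The difference of the sums is therefore at most $C\sum_ju_je^{-a_j^2}$, which is $o(b)$ by (6). As $\mathrm Ex_0=t+o(b)$, we obtain
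$$|\mathrm ET-t|\le C\varepsilon b.\tag{12}$$

*Mean square error.* Write $w=t/\sigma$, and first suppose that $w\ge2u_0$. Then
$$\mathrm E(T-t)^2\le\mathrm E(x_0-t)^2+t^2P(I_0=0)+\mathrm E[T^2;I_0=0].$$
The first two terms are $O(1/m_0)=o(v)$, the second by Chebyshev's inequality. By (10) and (11), the last is $O(v)\sum_jP(I_j=0)$. This is $o(v)$ by Lemma 2(c) and (6).

Now suppose $w<2u_0$, so that $t=O(\sqrt v)$. Let $F_0=\{I_0=1\}$ and $F_j=\{I_{j-1}=0,I_j=1\}$. The number of these events that occur is at most one plus the number of changes of $I_j$ from 1 to 0. By Lemma 3(a) and (6), $\sum_jP(F_j)\le1+o(1)$. With $x_{-1}=x_0$, (10) and (11) give
$$\mathrm ET^2\le(1+o(1))\sum_{j=0}^J\mathrm E[v+x_{j-1}^2;F_j].$$
Now use $x^2\le(1+\ell^{-1/2})t^2+(1+\ell^{1/2})(x-t)^2$ and $\sum_j\mathrm E(x_j-t)^2=O(v/\ell)$. We get $\mathrm ET^2\le v+t^2+o(v)$. Since $tb=o(v)$, (12) yields $\mathrm E(T-t)^2\le v+o(v)$.

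Up to negligible terms, the plug-in quantities in step 3 have bias $O(1/m_0)=o(b)$ and mean square error $O(1/m_0)=o(v)$. Hence the whole vector satisfies $\mathrm{Bias}\le C\varepsilon b$ and $\mathrm{MSE}\le(1+o(1))v$.

*Number of tests.* By (10),
$$\mathrm EN=m_0+\sum_{j<J}(m_{j+1}-m_j)\mathrm E\pi_j,\qquad m_{j+1}-m_j\sim\delta m_j .$$
Here $m_0\sim\varepsilon\ell/v$. By (6), the terms $Au_j$ in $\pi_j$ contribute $O(A^2/b)=o(\ell/v)$. The rest of $\pi_j$ is at most $\psi_j=\Psi(y_j^+)(1-I_j)$. We divide the indices into three groups.

(i) Suppose $w\ge(1+\varepsilon)u_j$. Lemma 2(c) gives $\mathrm E\psi_j=O(u_j^2/v)e^{-\varepsilon^2a_j^2/2}$. By (6), these indices contribute $o(1/v)$.

(ii) Suppose $w\sqrt{m_j}\le\varepsilon$. The variables $\sqrt{m_j}(x_j-t)/\sigma$ are uniformly asymptotically standard normal, with bounded fourth moments. Since $\int_1^\infty(z^2-1)\phi(z)\,dz=\phi(1)$,
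$$\mathrm E\psi_j\le\frac{\mathrm Ey_j^+}{v}\le\frac{\sigma^2\{\phi(1)+C\varepsilon\}}{vm_j}.$$
These indices have $m_j=O(\ell)/(t^2+b^2)$. Their number is therefore at most
$$\frac{\log\{1+v/(t^2+b^2)\}}{\log(1+\delta)}+O(1).$$
As $\phi(1)=(2\pi e)^{-1/2}$, they contribute at most the second term of (2) plus $C\varepsilon\ell/v$.

(iii) The remaining indices satisfy $\varepsilon^2<m_jw^2<(1+\varepsilon)^2a_j^2$, so there are $O(\log\ell)$ of them. By Jensen's inequality,
$$\mathrm E\psi_j\le\Psi(\kappa_j\mathrm Ex_j^2)\le(1+o(1))\frac{t^2}{v+t^2}+O\Big(\frac1{vm_j}\Big).$$
The last term contributes $O(\log\ell/v)$ in total. For the largest such $j$, the bound $m_j>\varepsilon^2/w^2$ gives $a_j^2\le(1+\varepsilon)\log(1+t^2/b^2)+o(\ell)$. Hence
$$m_{j+1}\le(1+C\varepsilon)\frac{\sigma^2}{t^2}\{\log(1+t^2/b^2)+o(\ell)\}.$$
These indices thus contribute at most the first term of (2) plus $C\varepsilon\ell/v$.

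Altogether, $\mathrm EN\le n^*(\mathbf p)+C\varepsilon\ell/v$. Replacing $v$ by $(1-\varepsilon)v$ preserves a bound of this form. For small $\varepsilon$, it eventually gives $\mathrm{MSE}\le v$ and $\mathrm{Bias}\le b$. A diagonal choice of $\varepsilon\to0$ completes the proof. ∎

### A.6 Proof of Theorem 4

When $t=O(\sqrt v)$, the two logarithms in (2) sum to $\ell+O(1)$, and $\sigma\le\sigma_K+o(1)$. When $t^2/v\to\infty$, we have $n^*=o(\ell/v)$. Thus $\sup_Kn^*\le(\sigma_K^2+o(1))\ell/v$.

Conversely, $n^*\sim\sigma^2\ell/v$ at points with $t=\sqrt{v/\ell}$ that approach any fixed point of $K$ with $t=0$. By Theorems 2 and 3, under (1) the infimum of $\sup_K\mathrm EN$ is therefore asymptotic to $\sigma_K^2\ell/v$.

Now take $b=b_n$ and $v=a\sigma_K^2n^{-1}\log\{1/(nb_n^2)\}$, with $a>0$ fixed. Then $\ell\sim\log\{1/(nb_n^2)\}$, condition (1) holds, and $\sigma_K^2\ell/v\sim n/a$. For large $n$, the bound $v$ is thus attainable with budget $n$ if $a>1$, and is not attainable if $a<1$. ∎

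## References

Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics* **18** 105–110.

Breiman, L. (1967). First exit times from a square root boundary. *Proceedings of the Fifth Berkeley Symposium* **2**(2) 9–16.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* **24** 2524–2535.

Burrows, P. M. (1987). Improved estimation of pathogen transmission rates by group testing. *Phytopathology* **77** 363–365.

Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2021). Bernoulli factories and black-box reductions in mechanism design. *Journal of the ACM* **68**(2).

Haber, G. and Malinovsky, Y. (2019). Efficient methods for the estimation of the multinomial parameter for the two-trait group testing model. *Electronic Journal of Statistics* **13**. arXiv:1805.01575.

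Haber, G. and Malinovsky, Y. (2020). On the construction of unbiased estimators for the group testing problem. *Sankhya A* **82**. arXiv:1801.10547.

Haber, G., Malinovsky, Y. and Albert, P. S. (2018). Sequential estimation in the group testing problem. *Sequential Analysis* **37** 1–17.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80** 1769–1790.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Hoeffding, W. (1984). Range preserving unbiased estimators in the multinomial case. *Journal of the American Statistical Association* **79** 712–714.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* **25** 577–591.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Annals of Statistics* **43** 769–784.

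Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures and Algorithms* **38** 441–452.

Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Annals of Statistics* **21** 1–13.

Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications* **129** 4366–4384.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* **15** 93–115.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63** 1026–1043.

Shepp, L. A. (1967). A first passage problem for the Wiener process. *Annals of Mathematical Statistics* **38** 1912–1914.
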